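# Non-interactive certificates for triangularity and rank profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumas, Kaltofen, Lucas and Pernet certify interactively that a black box $n\times n$ matrix is triangular, with linear communication and one matrix-vector product. We ask how long an unconditionally sound certificate must be without interaction. Over any field with at least $4n^2$ elements, we give a certificate of size $O(n^{35/19})$ that is verified with a single product, and one of size $O(n^{7/4})$ that is verified with five. Over the same fields, this yields non-interactive certificates for triangular equivalence and for the column rank profile, of size $O(n^2/k)$ and verified with $O(k)$ products, for every $k\le n^{1/4}$. Conversely, over any field, a perfectly complete triangularity certificate that depends linearly on the matrix and is verified with one product has size $\Omega(n^{4/3})$. The bound extends to a constant number of non-adaptive products that are checked separately. For block triangularity with four equal blocks, over large enough fields, $4/3$ is the exact exponent of linear one-product certificates with soundness error $1/4$.

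## 1. Introduction

In verifiable computing, a *Prover* makes a claim, and a *Verifier* wants to check it for less than the cost of deciding it. Here the claims concern *black box* matrices over a field $\mathbb F$. The Verifier can only multiply such a matrix $B$ by vectors, at a cost of $\mu(B)$ operations per product.

A *non-interactive certificate* is a single message from the Prover. The Verifier reads it, tosses coins, applies the black boxes, and accepts or rejects. The *size* of the certificate is the number of field elements and indices in it. It is *perfectly complete* if a true claim with its honest message is accepted for every outcome of the coins. It has *soundness error* $\varepsilon$ if a false claim is accepted with probability at most $\varepsilon$, whatever the message. We put no bound on the power of a dishonest Prover, which rules out the Fiat–Shamir heuristic [8].

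Dumas, Kaltofen, Lucas and Pernet [6] base their rank profile certificates on *triangular equivalence*: given $A$ of full column rank and $B$, is there a lower triangular $T$ with $AT=B$? They certify it with linear communication in two ways. Either the Verifier reveals a random vector one coordinate at a time [6, Protocol 4], or he first sends a random diagonal matrix, which prevents cancellations in a Laurent polynomial [6, Protocol 13]. Both methods need a challenge that precedes a response. The non-interactive certificates of [6, §2] send a whole factorization and have quadratic size, as do the earlier ones of [10].

This suggests a question that already arises for $A=I$:

> How long must a non-interactive certificate be, to show that a black box matrix is triangular?

Diagonal and symmetric matrices can be recognized with $O(1)$ products and no Prover [14]. For triangular matrices there is an obvious trade-off. The Prover sends $q$ diagonal blocks, and the Verifier applies Freivalds' test [9] to each block column. This gives size $O(n^2/q)$ with $q$ products. We know of no better earlier bound over general fields, and one might expect it to be optimal.

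We first show that it is not. Over fields with at least $4n^2$ elements, one product suffices for size $O(n^{35/19})$, where $35/19<1.843$. With a larger constant number of products, the exponent comes arbitrarily close to $19/11<1.728$ (Theorem 2). The certificate consists of sums of entries of the matrix. These results are asymptotic, and we make no practical claim.

We then apply this to triangular equivalence and rank profiles. Checkpointing gives certificates of size $O(n^2/k)$ with $O(k)$ products for Krylov sequences [7, §3]. We reach the same trade-off for these two problems when $k\le n^{1/4}$ (Theorem 3). The obvious triangularity test would make our protocol use $\Theta(k^2)$ products.

Finally we show that size $O(n)$ is impossible, over every field, for perfectly complete certificates that are linear in the matrix and whose $O(1)$ products are checked separately. These need size $\Omega(n^{4/3})$ (Corollary 1). Our triangularity certificates are of this kind, and with one product the second condition is vacuous. For four blocks the upper and lower bounds match (Corollary 2). For full triangularity we do not determine the exponent.

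The construction is a form of *interference alignment*, an idea from wireless communication [2] that is also used to repair Reed–Solomon codes [15]. In a projection $y^TBx$, we make the unknown lower entries fall on few monomials, while the entries under test stay on distinct ones. The sets of exponents are classical digit sets [5]. What we require of them resembles the simultaneous double product property of [4]. The lower bound adapts Petridis' proof of the Plünnecke–Ruzsa inequalities [12]; versions of these inequalities for dimensions in division rings are due to Lecouvey [11].

Throughout, $S$ is a finite subset of $\mathbb F$, and $t\leftarrow S$ denotes a uniform and independent choice. We use the DeMillo–Lipton/Schwartz/Zippel lemma [13]: a nonzero polynomial of total degree $e$ vanishes at a random point with coordinates in $S$ with probability at most $e/|S|$. When a matrix is cut into square blocks, $B_{k,l}$ denotes the block in block row $k$ and block column $l$, and $w_k$ denotes the $k$-th block of a vector $w$.

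## 2. Subquadratic certificates for triangularity

### 2.1. Four blocks

We begin with a small case that shows the mechanism. Let $B$ consist of $4\times4$ blocks of size $m$. The claim is that $B_{k,l}=0$ for all $k<l$.

Put $h=\lceil m^{1/3}\rceil$. Let $v(a,b,c)$ be a vector of $m$ distinct monomials in $a,b,c$, each of degree less than $h$ in every variable. Define
$$
y_2=v(t_1,t_2,t_3),\quad x_2=v(t_2,t_3,t_4),\quad y_3=v(t_3,t_4,t_5),\quad x_3=v(t_4,t_5,t_6).
$$
Neighbours in this list share two variables, so the products of their entries involve at most $4h^4$ monomials. The two ends share no variable, so their $m^2$ products are distinct.

**Protocol 1.** Block triangularity with four blocks.

| Prover | | Verifier |
|---|---|---|
| $\varphi_{k,l}=y_k^TB_{k,l}\,x_l$ for $(k,l)=(2,2),(3,2),(3,3)$ | $\xrightarrow{\text{coefficients}}$ | $t_1,\dots,t_6,u\leftarrow S$ and $z\leftarrow S^m$ |
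| | | $w=B\,(0,\ x_2,\ ux_3,\ z)$ |
| | | $w_1\stackrel?=0$ |
| | | $y_2^Tw_2\stackrel?=\varphi_{2,2}(t)$ |
| | | $y_3^Tw_3\stackrel?=\varphi_{3,2}(t)+u\,\varphi_{3,3}(t)$ |

**Theorem 1.** *Protocol 1 is perfectly complete, has soundness error at most $6h/|S|$, and has size at most $12h^4=O(m^{4/3})$. The Verifier uses one product by $B$.*

*Proof.* If the claim holds and the Prover is honest, every check is a polynomial identity in $t,u,z$.

Suppose that $B_{k,l}\neq0$ for some $k<l$, and consider the check on $w_k$. Its right-hand side never involves $z$, and involves $u$ only when $k=3$.

- If $l=4$, the left-hand side involves $z$.
- If $l=3$, the coefficient of $u$ on the left is $B_{1,3}x_3$ or $y_2^TB_{2,3}x_3$. It is nonzero because the monomials in it are distinct.
- If $l=2$, the part of $w_1$ free of $u$ and $z$ is $B_{1,2}x_2\ne0$.

So this check evaluates a nonzero polynomial, of total degree less than $6h$.

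Each of the three polynomials has at most $4h^4$ coefficients, in positions known in advance. ∎

### 2.2. Digit sets with small cross sums

To treat polynomially many blocks, we need many pairs of exponent sets. The sum within a pair must be direct, and sums across pairs must be small on average.

Let $m=4^d$. For $I\subset\{0,\dots,2d-1\}$ with $|I|=d$, write $\bar I$ for its complement and put
$$
D(I)=\Big\{\sum_{i\in I}\epsilon_i4^i:\ 0\le\epsilon_i\le3\Big\}.
$$
Then $|D(I)|=m$. The $m^2$ sums of an element of $D(I)$ and an element of $D(\bar I)$ are distinct, by uniqueness of expansions in base $4$.

**Lemma 1.** *If $I$ and $J$ are independent uniform $d$-subsets of $\{0,\dots,2d-1\}$, then*
$$\mathbb E\,|D(I)+D(\bar J)|=O(m^{13/8}).$$

*Proof.* For a word $a=(a_0,\dots,a_{L-1})\in\{0,1,2\}^L$, define
$$
\Sigma(a)=\Big\{\sum_i\epsilon_i4^i:\ 0\le \epsilon_i\le3a_i\Big\},\qquad f(a)=|\Sigma(a)|,\qquad g(a)=|\Sigma(a)+\{0,1\}|.
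$$
If $a=(a_0,a')$, then $\Sigma(a)=\{0,\dots,3a_0\}+4\Sigma(a')$. Write $f'=f(a')$ and $g'=g(a')$. Counting each residue class modulo $4$ separately gives the middle columns of the following table. The last column defines a weight.

| $a_0$ | $f(a)$ | $g(a)$ | $\rho(a_0)$ |
|---|---|---|---|
| $0$ | $f'$ | $2f'$ | $1/2$ |
| $1$ | $4f'$ | $3f'+g'$ | $1/2$ |
| $2$ | $f'+3g'$ | $4g'$ | $1/8$ |

Let $\rho(a)=\prod_i\rho(a_i)$. Let $F_L$ and $G_L$ be the sums of $\rho(a)f(a)$ and of $\rho(a)g(a)$ over all words of length $L$. Then $F_0=1$, $G_0=2$, and
$$
F_{L+1}=\tfrac{21}8F_L+\tfrac38G_L,\qquad G_{L+1}=\tfrac52F_L+G_L .
$$
Put $\lambda=37/12$. By induction, $F_L\le\frac53\lambda^L$ and $G_L\le2\lambda^L$, since
$$
\tfrac{21}8\cdot\tfrac53+\tfrac38\cdot2=\tfrac{41}8<\tfrac53\lambda,\qquad \tfrac52\cdot\tfrac53+2=2\lambda .
$$

Now $D(I)+D(\bar J)=\Sigma(a)$, where $a_i=\mathbf 1_{i\in I}+\mathbf 1_{i\notin J}$. Let $n_e$ be the number of letters of $a$ equal to $e$. Since $\sum_i a_i=2d$, we have $n_0=n_2$. A given word arises from at most $2^{n_1}$ pairs $(I,J)$, and $\binom{2d}d\ge4^d/(2d+1)$. Its probability is therefore at most
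$$
(2d+1)^2\,4^{-n_0}2^{-n_1}4^{-n_2}=(2d+1)^2\rho(a),
$$
where the equality uses $n_0=n_2$. The expectation is thus at most $\frac53(2d+1)^2\lambda^{2d}$. This is $O(2^{13d/4})=O(m^{13/8})$, because $\lambda^8<8170<2^{13}$. ∎

### 2.3. Triangularity certificate

Fix a number $q\ge1$ of products, and put
$$
\theta=\frac8{11},\qquad \eta=\eta_q=\frac{3(1-\theta^q)}{11-8\theta^q},\qquad \nu_s=\frac{8\eta}3+\theta^s\Big(1-\frac{8\eta}3\Big).
$$
The sequence $\eta_q$ increases to $3/11$, with $\eta_1=3/19$ and $\eta_5>1/4$. Direct substitution gives
$$
1=\nu_0>\nu_1>\dots>\nu_q=1-\eta,\qquad \nu_{s-1}-\tfrac{11}8\nu_s=-\eta,\qquad \nu_{s-1}-\nu_s\le\tfrac3{19}. \tag{1}
$$

For $1\le s\le q$, let $m_s$ be the largest power of $4$ not exceeding $n^{\nu_s}$. Pad $B$ with zeros to a dimension $N<2n$ divisible by $m_1$, and put $m_0=N$.

At *level* $s$, we cut $B$ into $b=N/m$ block rows and columns of size $m=m_s=4^d$. A pair $(k,j)$ with $k<j$ is *active* at level $s$ if blocks $k$ and $j$ lie in the same block of level $s-1$. At level $q$, the pairs $(k,k)$ are also active. Every position above the diagonal lies in $B_{k,j}$ for some active pair of some level.

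For a set $D$ of integers, let $t^D$ be the vector of the powers $t^a$, $a\in D$, in increasing order. Given $d$-subsets $I_1,\dots,I_b$ of $\{0,\dots,2d-1\}$, define
$$
y_j=t^{D(I_j)},\qquad x_l=t^{D(\bar I_l)},\qquad \varphi_{k,j,l}(t)=y_j^TB_{k,l}\,x_l .
$$
The exponents of $\varphi_{k,j,l}$ lie in $D(I_j)+D(\bar I_l)$, so they are at most $2m^2-2$. When $l=j$, the entries of $B_{k,j}$ appear as coefficients of distinct powers of $t$.

**Protocol 2.** Lower triangularity. The steps are carried out for each level $s=1,\dots,q$, and all transmissions form a single message.

| Prover | | Verifier |
|---|---|---|
| $I_1,\dots,I_b$ | $\longrightarrow$ | Are they $d$-subsets? |
| $\varphi_{k,j,l}$, for all active $(k,j)$ and all $l\le k$ with $l\neq j$ | $\longrightarrow$ | Are the degrees at most $2m^2-2$? |
| if $s=q$: the blocks $B_{k,k}$ | $\longrightarrow$ | Are they lower triangular? Form $\varphi_{k,k,k}$ from them. |
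| | | $t,u_1,\dots,u_b\leftarrow S$ |
| | | $w=B\,(u_1x_1,\dots,u_bx_b)$ |
| | | For all active $(k,j)$: $\ y_j^Tw_k\stackrel?=\sum_{l\le k}u_l\,\varphi_{k,j,l}(t)$ |

A polynomial is sent as a list of exponents with their coefficients. The honest Prover lists every exponent of $D(I_j)+D(\bar I_l)$.

**Theorem 2.** *For fixed $q$, Protocol 2 certifies that $B\in\mathbb F^{n\times n}$ is lower triangular. It is perfectly complete and has soundness error at most $2n^2/|S|$, for any choice of the sets $I_j$. For a suitable choice, depending only on $n$ and $q$, its size is $O(n^{2-\eta_q})$ and the Verifier cost is $q\mu(B)+O(n^{2-\eta_q})$. Given the entries of $B$, the Prover uses $O(n^{2+3/19})$ field additions.*

In particular, the size is $O(n^{35/19})$ with one product and $O(n^{7/4})$ with five.

*Proof.* For every matrix $B$, the true polynomials satisfy
$$
y_j^Tw_k=\sum_{l=1}^bu_l\,\varphi_{k,j,l}(t). \tag{2}
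$$
If $B$ is lower triangular, the terms with $l>k$ vanish. So the honest Prover passes every check.

Suppose now that $B$ has a nonzero entry above the diagonal, in the block $B_{k,j}$ of an active pair. Fix a message that passes the deterministic checks, and compare the coefficients of $u_j$ on the two sides of the check for $(k,j)$. By (2), the coefficient on the left is the true $\varphi_{k,j,j}$, which determines $B_{k,j}$.

- If $k<j$, the coefficient on the right is zero, whereas $B_{k,j}\ne0$.
- If $k=j$, the coefficient on the right encodes a lower triangular block, whereas $B_{k,k}$ is not lower triangular.

In both cases the two sides are different polynomials in $t,u_1,\dots,u_b$. Their total degree is less than $2m^2\le 2n^2$, which proves the soundness bound.

For the size, level $s$ has at most $b\,m_{s-1}/m_s$ active pairs, each with at most $b$ polynomials satisfying $l\ne j$. Choose the sets $I_j$ independently and uniformly. By Lemma 1 and (1), the expected total length of these polynomials is
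$$
O\Big(b^2\,\frac{m_{s-1}}{m_s}\,m_s^{13/8}\Big)=O\big(n^2m_{s-1}m_s^{-11/8}\big)=O(n^{2-\eta}).
$$
By Markov's inequality, at least half of the choices are within twice the expectation, and we fix one of them. The diagonal blocks add $Nm_q=O(n^{2-\eta})$ entries. Each set $I_j$ and each exponent takes $O(1)$ indices.

The Verifier rejects any message longer than this bound. At each level he tabulates $t^a$ and $t^{ma}$ for $a<2m$, after which each required power of $t$ costs one multiplication. The right-hand sides therefore cost $O(n^{2-\eta})$ in total. The left-hand sides cost $O(m_s)$ per active pair, hence $O(Nm_{s-1}/m_s)=O(n^{2-\eta})$ per level.

For each active pair $(k,j)$, the Prover adds each entry of block row $k$ to at most one coefficient. This takes $O(N^2m_{s-1}/m_s)$ additions per level, which is $O(n^{2+3/19})$ by (1). ∎

Upper triangularity is certified by reversing the order of the rows and of the columns. Over a small field, the Verifier can sample from an extension of degree $O(\log n)$. The message is unchanged, and each product becomes $O(\log n)$ products over $\mathbb F$.

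## 3. Triangular equivalence and rank profiles

In these problems the triangular matrix is not an input, and its definition involves an inverse. The Prover therefore sends enough data to turn it into a black box.

### 3.1. Applying an inverse with a short description

The next lemma plays the role of the checkpoints of [7]. It holds over any field and needs no preconditioning.

**Lemma 2.** *Let $C\in\mathbb F^{r\times r}$ be non-singular and let $1\le k\le r$. There are a polynomial $g$ of degree less than $2k$, and matrices $V,W,V',W'$ with $r$ rows and at most $2r/k$ columns, such that*
$$
C^{-1}=g(C+VW^T)+V'W'^T. \tag{3}
$$

*Proof.* Choose a basis in which $C$ is block diagonal, the blocks being the companion matrices of its invariant factors. The invariant factors of degree at most $k$ all divide the largest of them, say $f$. Take $f=1$ if there is none. In either case $f(0)\ne0$.

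Cut the indices of each block of size $e>k$ into $\lceil e/k\rceil\le2e/k$ intervals of length at most $k$. By changing the last column of each interval, we can turn this block into a direct sum of companion matrices of powers of $X-1$. Call the resulting matrix $C'$. At most $2r/k$ columns have changed, so $C'=C+VW^T$ with $V,W$ as stated.

The polynomial $f(X)(X-1)^k$ annihilates $C'$, has degree at most $2k$, and has a nonzero constant term. Hence $C'^{-1}=g(C')$ with $\deg g<2k$. Finally,
$$C^{-1}-C'^{-1}=C^{-1}(C'-C)C'^{-1}$$
has rank at most $2r/k$. ∎

These data have size $O(r^2/k)$. Whether or not they are correct, the right-hand side of (3) defines a matrix $G$. By Horner's rule, $G$ can be applied to a vector with fewer than $2k$ products by $C$ and $O(r^2)$ further operations.

### 3.2. Triangular equivalence and column rank profile certificates

Let $A\in\mathbb F^{m\times n}$. Its *column rank profile* is the lexicographically smallest sequence of indices of columns that form a basis of its column space. We consider two claims.

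- **(a)** For $A$ of full column rank and $B\in\mathbb F^{m\times n}$, there is a lower triangular $T$ with $AT=B$. In this case we put $r=n$ and $\mathcal J=(1,\dots,n)$.
- **(b)** The sequence $\mathcal J=(c_1<\dots<c_r)$ is the column rank profile of $A$.

Let $\mathcal E_{\mathcal J}$ be the $n\times r$ matrix whose $i$-th column is the $c_i$-th canonical vector. If $r=0$, claim (b) is checked by Freivalds' test, so assume $r\ge1$.

**Protocol 3.** Triangular equivalence (a) and column rank profile (b).

| Prover | | Verifier |
|---|---|---|
| rows $\mathcal I$ such that $C=A_{\mathcal I,\mathcal J}$ is non-singular | $\longrightarrow$ | |
| the data of Lemma 2 for $C$, with parameter $\min(k,r)$ | $\longrightarrow$ | Let $G$ be the right-hand side of (3). |
| | | Define the black box (a) $T=GB_{\mathcal I,*}$ or (b) $T=\mathcal E_{\mathcal J}GA_{\mathcal I,*}$. |
| the message of Protocol 2 for $T$, with $q=5$ | $\longrightarrow$ | Check that $T$ is (a) lower or (b) upper triangular. |
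| | | $v\leftarrow S^n$ and $v'\leftarrow S^r$ |
| | | (a) $ATv\stackrel?=Bv$ |
| | | (b) $ATv\stackrel?=Av$ and $CGv'\stackrel?=v'$ |

**Theorem 3.** *Let $k$ be an integer with $1\le k\le n^{1/4}$. Protocol 3 is a non-interactive certificate for each of the claims (a) and (b). It is perfectly complete, has soundness error at most $2n^2/|S|$, and has size $O(n^2/k)$. The Verifier uses $O(k)$ products by $A$, six products by $B$ in case (a), and $O(m+n^2)$ further operations.*

*Proof.* If the Prover is honest, then $G=C^{-1}$. In case (a), restricting the claimed equation to the rows $\mathcal I$ shows that its triangular solution is $C^{-1}B_{\mathcal I,*}=T$. In case (b), column $j$ of $A$ is a linear combination of the columns $c_i\le j$. Restricting to the rows $\mathcal I$ shows that the coefficients form column $j$ of $C^{-1}A_{\mathcal I,*}$. So $T$ is upper triangular and $AT=A$. All checks succeed.

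For soundness, fix any message. It determines $G$ and $T$ before the Verifier tosses his coins.

In case (a), if the claim is false, then either $T$ is not lower triangular or $AT\ne B$.

In case (b), suppose that $CG=I_r$, that $AT=A$, and that $T$ is upper triangular. The first identity shows that the columns $\mathcal J$ are independent. The rows of $T$ outside $\mathcal J$ vanish, so the other two properties show that every column $j$ is a combination of the columns $c_i\le j$. Thus $\mathcal J$ is the column rank profile. If the claim is false, one of the three properties must therefore fail.

A false identity passes its test with probability at most $1/|S|$. A false triangularity claim passes with probability at most $2n^2/|S|$, by Theorem 2.

The size is $O(n^2/k+n^{7/4})=O(n^2/k)$. The Verifier applies $T$ six times, and applies $G$ once more in case (b). A product by $C$ or by $A_{\mathcal I,*}$ is obtained from one product by $A$. ∎

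The row rank profile is certified by applying the protocol to $A^T$.

## 4. Lower bounds for linear certificates

We call a certificate for triangularity, or for block triangularity, *linear* if the honest message consists of data depending only on the dimensions, together with a vector $\pi(B)\in\mathbb F^p$ that is a linear function of the (block) triangular matrix $B$.

We say that $q$ products are *checked separately* if the Verifier proceeds as follows. From the message and his coins he chooses $q$ vectors over $\mathbb F$, each to be multiplied by $B$ on the left or on the right. He accepts exactly when $q$ tests succeed, the $s$-th test being an arbitrary function of the message, the coins and the $s$-th product. For $q=1$ this is no restriction.

Protocols 1 and 2 are linear, and their products are checked separately.

### 4.1. Dimensions of product spaces

Let $\mathbb K$ be an extension field of $\mathbb F$, and let $\Omega$ be a set. In this subsection, a *space* is a finite-dimensional $\mathbb F$-vector space of functions $\Omega\to\mathbb K$. For spaces $U$ and $V$, we write $UV$ for the span of the pointwise products, and $U|_Z$ for the space of restrictions to $Z\subset\Omega$.

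The first lemma is Petridis' argument [12], with the extremal subspace chosen so that its codimension is small.

**Lemma 3.** *Suppose that $\dim UV\le p$, and let $h>0$. There is a subspace $U'\subset U$ of codimension at most $h$ such that, for every space $C$,*
$$\dim CU'V\le\frac ph\,\dim CU'.$$

*Proof.* If $p=0$, take $U'=U$. Otherwise put $K=p/h$, and choose $U'\subset U$ to maximize $K\dim U'-\dim U'V$. Comparing $U'$ with $U$ gives $K(\dim U-\dim U')\le p$, which is the bound on the codimension. Comparing it with a subspace $U''\subset U'$ gives
$$
\dim U'V-\dim U''V\le K(\dim U'-\dim U''). \tag{4}
$$

Let $c_1,c_2,\dots$ be a basis of $C$, and let $C_i$ be the span of the first $i$ elements. Put $U_i=\{u\in U':c_iu\in C_{i-1}U'\}$. Multiplication by $c_i$ maps $U'$ onto $C_iU'/C_{i-1}U'$ with kernel $U_i$. It also maps $U'V$ onto $C_iU'V/C_{i-1}U'V$, with a kernel that contains $U_iV$. By (4),
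$$
\dim C_iU'V-\dim C_{i-1}U'V\le K\,(\dim C_iU'-\dim C_{i-1}U').
$$
Summing over $i$ proves the lemma. ∎

The second lemma replaces cancellation, since our functions may have zeros.

**Lemma 4.** *Let $Q$ and $W$ be spaces, and let $Z$ be the set of points where some element of $W$ is nonzero. Then $\dim Q|_Z\le\dim QW$.*

*Proof.* Let $w_1,w_2,\dots$ be a basis of $W$. Let $Z_i$ be the set of points where $w_i$ is the first basis element that does not vanish. These sets partition $Z$. Let $Q_i$ consist of the elements of $Q$ that vanish on $Z_1,\dots,Z_{i-1}$. Then $\dim Q|_Z=\sum_i\dim Q_i|_{Z_i}$.

For each $i$, choose elements $f_{i,a}\in Q_i$ whose restrictions form a basis of $Q_i|_{Z_i}$. The functions $f_{i,a}w_i\in QW$ are linearly independent. Indeed, in a nontrivial relation, take the least $i$ that occurs and restrict to $Z_i$. The terms with larger index vanish there, and $w_i$ has no zero there, which contradicts the choice of the $f_{i,a}$. ∎

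### 4.2. A superlinear lower bound

**Theorem 4.** *Let $\mathbb F$ be any field, let $\delta>0$, and let $b>1+2q/\delta$. Consider a perfectly complete linear certificate for block lower triangularity of matrices with $b\times b$ blocks of size $m$. If it uses $q$ separately checked products and has soundness error at most $1-\delta$, then*
$$
p\ge\tfrac12\,m^{4/3}\,b^{-2/3}.
$$

*Proof.* Suppose, on the contrary, that $8b^2p^3<m^4$. We construct $b-1$ false instances such that any one product exposes at most two of them.

*The function spaces.* Let $\mathcal N$ be the kernel of $\pi$. It has codimension at most $p$ among the block lower triangular matrices. Let $\mathbb K$ be an infinite extension of $\mathbb F$, and put
$$
\Omega=\{(x,y)\in\mathbb K^{bm}\times\mathbb K^{bm}:\ y^TMx=0\text{ for all }M\in\mathcal N\}.
$$
Let $X_l$ be the space of functions on $\Omega$ spanned by the coordinates of block $l$ of $x$. Define $Y_k$ in the same way from $y$. The map sending a block lower triangular $M$ to the function $y^TMx$ vanishes on $\mathcal N$, so
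$$
\dim\sum_{l\le k}Y_kX_l\le p. \tag{5}
$$

Put $h=m/4$. Apply Lemma 3 to $U=X_l$ and $V=\sum_{k\ge l}Y_k$, obtaining $X'_l\subset X_l$. Apply it also to $U=Y_k$ and $V=\sum_{l\le k}X_l$, obtaining $Y'_k\subset Y_k$.

For $1\le j<b$, let $Q_j=Y_jX_{j+1}$. If $l\le j<k$, the property of $Y_k'$, then that of $X_l'$, and then (5) give
$$
\dim (Y_jX'_l)\,Y'_k\,X_{j+1}\ \le\ \frac ph\dim Y_jX'_lY'_k\ \le\ \frac{p^2}{h^2}\dim Y_jX'_l\ \le\ \frac{p^3}{h^2}. \tag{6}
$$

*The false instances.* For $\omega\in\Omega$, let $L(\omega)$ be the set of $l$ such that some element of $X'_l$ is nonzero at $\omega$. Let $R(\omega)$ be the corresponding set for the spaces $Y'_k$. Let $\Omega_j$ be the union of the following sets.

1. The set where $j+1\notin L(\omega)$. There $X_{j+1}$ restricts to a space of dimension at most $h$, so $Q_j$ restricts to dimension at most $mh$.
2. The set where $j\notin R(\omega)$. The same bound holds.
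3. For each pair $l\le j<k$, the set where $l\in L(\omega)$ and $k\in R(\omega)$. There $Q_j$ restricts to dimension at most $p^3/h^2$, by (6) and Lemma 4 with $W=X'_lY'_k$.

There are at most $b^2/4$ sets of the third kind. Hence
$$
\dim Q_j|_{\Omega_j}\le2mh+\frac{b^2p^3}{4h^2}=\frac{m^2}2+\frac{4b^2p^3}{m^2}<m^2.
$$
So there is a nonzero matrix $E_j$ over $\mathbb F$, supported on the block $(j,j+1)$, such that $y^TE_jx=0$ on $\Omega_j$. It is not block lower triangular.

*One product exposes at most two instances.* Suppose that $y^TE_jx\ne0$ at a point $\omega\in\Omega$. Then $\omega\notin\Omega_j$. Thus $j+1\in L(\omega)$ and $j\in R(\omega)$. Moreover, either $L(\omega)$ has no element $l\le j$, or $R(\omega)$ has no element $k>j$. It follows that
$$j+1=\min L(\omega)\qquad\text{or}\qquad j=\max R(\omega).$$
For a given $\omega$, this allows at most two values of $j$.

Now fix $x\in\mathbb F^{bm}$. The vectors $y$ with $(x,y)\in\Omega$ form a $\mathbb K$-vector space. Whenever $E_jx\notin\mathcal Nx$, the form $y\mapsto y^TE_jx$ is nonzero on this space. Since $\mathbb K$ is infinite, a single $y$ makes all these forms nonzero. Therefore $E_jx\in\mathcal Nx$ for all but at most two values of $j$. Exchanging the roles of $x$ and $y$ gives the same conclusion for products on the left.

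*The dishonest Prover.* On input $E_j$, let the Prover send the honest message of the zero matrix. Fix the coins. The Verifier's $q$ vectors are then the same for every $j$. If $E_jx=Mx$ for some $M\in\mathcal N$, the test attached to $x$ sees exactly what it would see in an honest run on $M$. By perfect completeness, it succeeds. The same holds on the left.

So, for each outcome of the coins, at most $2q$ of the matrices $E_j$ are rejected. Averaging over the coins gives $(b-1)\delta\le2q$, a contradiction. ∎

**Corollary 1.** *Over any field, consider a perfectly complete linear certificate for triangularity of $n\times n$ matrices, with $q$ separately checked products and soundness error at most $1/2$. With $b=4q+2$, its size is at least $\frac12\lfloor n/(2b)\rfloor^{4/3}b^{-2/3}$. For fixed $q$, this is $\Omega(n^{4/3})$.*

*Proof.* Choose consecutive intervals of indices
$$\mathcal C_1<\mathcal R_1<\mathcal C_2<\mathcal R_2<\dots<\mathcal C_b<\mathcal R_b,$$
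each of length $m=\lfloor n/(2b)\rfloor$. Place a block matrix inside an otherwise zero $n\times n$ matrix, with its block $(k,l)$ at $\mathcal R_k\times\mathcal C_l$. The result is lower triangular exactly when the block matrix is block lower triangular. A product by the large matrix is obtained from one product by the block matrix. Apply Theorem 4 with $\delta=1/2$. ∎

**Corollary 2.** *Suppose that $|\mathbb F|\ge24\lceil m^{1/3}\rceil$. The least size of a perfectly complete linear certificate for block triangularity with $4\times4$ blocks of size $m$, with one product and soundness error at most $1/4$, is $\Theta(m^{4/3})$.*

*Proof.* Combine Theorem 1 with Theorem 4 for $q=1$, $\delta=3/4$ and $b=4$. ∎

Linearity cannot be dropped from Corollary 1 for all fields at once. Over an ordered field, the standard one-message arithmetization of [1, 3] applies to a sum of squares. Let $\ell=(\ell_1,\dots,\ell_n)^T$ be the Lagrange polynomials at the nodes $1,\dots,n$, and put
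$$
g(X)=\sum_i\Big(\sum_{j>i}\ell_j(X)\Big)\big(B\ell(X)\big)_i^2 .
$$
Then $\deg g<3n$ and $g(j)=\sum_{i<j}B_{ij}^2$. The Prover sends $g$. The Verifier checks that it vanishes at the nodes, and tests it at a random point with one product. This argument relies on positivity and fails over finite fields.

## 5. Conclusion

Table 1 compares our results with the earlier ones for $n\times n$ matrices. The upper bounds assume $|\mathbb F|\ge4n^2$.

**Table 1.** Certificates for triangularity and for the column rank profile.

| Problem | Certificate | Interaction | Communication | Products |
|---|---|---|---|---|
| Triangularity | [6, Protocol 4] | $n$ rounds | $O(n)$ | $1$ |
| | [6, Protocol 13] | $2$ rounds | $O(n)$ | $1$ |
| | diagonal blocks and [9] | none | $O(n^2/q)$ | $q$ |
| | Theorem 2 | none | $O(n^{35/19})$ | $1$ |
| | Theorem 2 | none | $O(n^{7/4})$ | $5$ |
| | Corollary 1 (linear, perfectly complete, separate checks) | none | $\Omega(n^{4/3})$ | $O(1)$ |
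| Column rank profile | [6, §2.2] | none | $O(n^2)$ | $1$ |
| | Theorem 3, $k\le n^{1/4}$ | none | $O(n^2/k)$ | $O(k)$ |

Triangularity can thus be certified in subquadratic size with one product and no interaction. For linear certificates with one product, interaction still saves a polynomial factor.

The exact exponent remains open. For linear certificates with one product it lies between $4/3$ and $35/19$. With a sufficiently large constant number of separately checked products, the upper bound comes arbitrarily close to $19/11$. Our lower bound does not cover a Verifier who combines several products in one test, nor a nonlinear Prover over a finite field.

It is also open whether Theorem 3 extends to the whole rank profile matrix. That problem involves two hidden triangular factors, and Lemma 2 does not provide a black box for either of them.
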